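# The log n / log log n Threshold for Approximate Vector Set Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large vector sets can be before approximate Hausdorff search stops being indexable. Consider $n$ sets of at most $m$ Euclidean vectors. For every fixed approximation factor $c>1$ and every fixed $\delta>0$, we give an index of size $(nm^m)^{O(1)}$ with query time $n^\delta$, up to factors polynomial in $m$, $\log n$ and the dimension. For $c\le1.04$ we prove a matching unconditional lower bound for search trees, a model that contains hash tables, inverted files and data-dependent filter trees. In this model the threshold is $m=\Theta(\log n/\log\log n)$. Up to the threshold, polynomial space gives query time $n^\delta$. Beyond it, polynomial space forces cost $n^{1-o(1)}$, even in dimension $O(\log\log n)$. The proof combines algebraic-geometry codes with a hypercontractive inequality for unordered sets. We also show that, under the Strong Exponential Time Hypothesis, sets of sublogarithmic size are hard for arbitrary data structures for every $c<\sqrt3$.

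## 1. Introduction

Li, Wang, Chen, Chen and Peng [1] study the retrieval of sets of high-dimensional vectors under the Hausdorff distance. Their first algorithm, BioVSS, compares a query with the binary codes of all $n$ database sets. Their second, BioVSS++, places an inverted index in front of this scan. It is fast in experiments, but has no worst-case bound on the number of sets that pass the index. This paper asks when any such filter can be guaranteed to avoid the scan.

**Applications.** Vector sets represent an author by their papers, a product by its images, or a document by its tokens [1, 12, 13]. The number $m$ of vectors per object is often a design choice, so one wants to know what each additional vector costs.

*Example 1: Two authors are close in Hausdorff distance if every paper of either author resembles some paper of the other. Nothing says which paper corresponds to which. There are $m^{\Theta(m)}$ possible correspondences, and the index is built before the right one is known.*

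**Motivation.** For approximation factors near 1, the known bounds are far apart. Concatenating the $O(\log n)$-bit codes of [3] for the $m$ query vectors gives a table of size $n^{O(m)}$, which is polynomial only for constant $m$. Hardness is inherited from $\ell_\infty^m$ and begins at $m=\omega(\log n)$ [8, 19]. We show that neither end of this range is the right boundary.

**Challenges.** An index must describe the query with far fewer than $\log n$ bits per vector, yet compare it correctly with $n$ sets. A lower bound for $m=o(\log n)$ must make each vector contribute many bits of hardness. This is difficult because a constant Euclidean distance gap always permits locality-sensitive hashing of individual vectors. The hardness has to come from the unknown correspondence.

**Contributions.**

- We construct an index of size $(nm^m)^{O(1)}$ with query time about $n^\delta$, for every $c>1$. The query time is polynomial in $m$ (Theorem 4, Section 4).
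- We prove that for $c\le1.04$, search trees of truly sublinear cost need size $m^{\Omega(m)}$, for all $m\le\ln n/\ln\ln\ln n$. This places the threshold at $\log n/\log\log n$ (Theorem 9 and Corollary 10, Section 5).
- We obtain the same threshold for the MaxSim score of multi-vector retrieval (Section 5.4).
- We show that, under the Orthogonal Vectors hypothesis, no data structure has polynomial preprocessing and truly sublinear query time when $c<\sqrt3$ and $m=\omega(\log n/\log\log\log n)$ (Theorem 12, Section 6).

The results are asymptotic, and we have not optimized the constants.

## 2. Related Work

**Single-Vector Search.** For $m=1$, polynomial space and fast queries are possible for every $c>1$ [2, 3]. Andoni, Laarhoven, Razenshteyn and Waingarten [4] give time–space trade-offs using the Gaussian filters that we also use. Deriving lower bounds from expansion or hypercontractivity follows [4, 5]. Controlling data dependence by description length follows [6].

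**Vector Set Search.** Farach-Colton and Indyk [7] embed Hausdorff metrics into $\ell_\infty$. Indyk's structures for $\ell_\infty$ and for max-products [8, 9] lose a doubly logarithmic approximation factor, and [10] gives a matching decision-tree lower bound for $\ell_\infty$. For $(1+\varepsilon)$-approximate Fréchet search, Emiris and Psarros [11] use space exponential in the product of length and dimension. DESSERT [12] speeds up the comparison with each set, and MUVERA [13] encodes a set as one vector. The recent lower bounds [14, 15] concern the dimension of such encodings, rather than the cost of search. We know of no earlier work that locates the set-size threshold for Hausdorff search.

**Codes & Learning.** Rubinstein [16] introduced algebraic-geometry codes into nearest neighbor hardness. There the approximation factor tends to 1 as the lower bound approaches linear time, as it must for single vectors. Here it stays fixed. Our tensorization argument adapts the entropy approach to hypercontractivity, which goes back to [20]. Our index uses the perceptron argument [21]. Letting the query name a stored sample is also a theme of [22]. The random covering in Section 6 is related to the VC-dimension lower bound for unions in [23].

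## 3. Definitions & Preliminaries

### 3.1 Problem Definition

**Definition 1 (Hausdorff Distance).** For finite nonempty $Q,V\subset\mathbb R^d$,
$$Haus(Q,V)=\max\Big(\max_{q\in Q}\min_{v\in V}\|q-v\|,\ \max_{v\in V}\min_{q\in Q}\|q-v\|\Big).$$
As in [1], the corresponding similarity is
$$Sim(Q,V)=\min\Big(\min_{q\in Q}\max_{v\in V}\langle q,v\rangle,\ \min_{v\in V}\max_{q\in Q}\langle q,v\rangle\Big).$$

**Definition 2 ($c$-Approximate Vector Set Search).** Preprocess a radius $r>0$ and a database $\mathbf D=\{V_1,\dots,V_n\}$ of sets of at most $m$ vectors. A query $Q$ also has at most $m$ vectors. If some $V_j$ has $Haus(Q,V_j)\le r$, return with probability at least $2/3$ a database set within distance $cr$ of $Q$.

Approximate top-1 search solves this problem, so our lower bounds apply to it. Conversely, it reduces to this problem by trying a geometric sequence of radii.

**Definition 3 (Search Tree).** A search tree of *size* $s$ is a rooted tree with at most $s$ nodes. The children of a node have distinct numbers in $\{1,\dots,s\}$. Each node holds a label and at most one database set, its *candidate*. The tree may depend arbitrarily on the database and on a random seed.

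The *transcript* of a node consists of the labels and child numbers on the path from the root, including its own label. The *width* $w\ge1$ bounds the length of every transcript in bits.

A query visits the root. At each visited node, a routing rule selects any number of children to visit. The rule is an arbitrary function of the seed, the transcript and the unordered set $Q$. The answer must be the candidate of a visited node. The *cost* $T$ bounds the expected number of visited nodes, for every database and query.

Computation and data-independent randomness are free. Hash tables and filter trees have width $d\cdot n^{o(1)}$. The model does not cover graph searches whose routing depends on everything read so far.

*Example 2: In BioVSS++, the root label is the learned projection matrix. The children of the root are the inverted lists, and their children are the list entries. The cost counts the lists and entries read.*

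### 3.2 Tools

**Fact A (Garcia–Stichtenoth [17], with Riemann–Roch).** For every $e=7^j$, $j\ge1$, there is a function field over $\mathbb F_{49}$ of genus at most $e$ with distinct rational places $P_\infty,P_1,\dots,P_{6e}$. Let $L(k)$ be the $\mathbb F_{49}$-space of functions with pole order at most $k$ at $P_\infty$ and no other poles. Then $k+1-e\le\dim L(k)\le k+1$ and $L(k)L(k')\subseteq L(k+k')$. A nonzero member of $L(k)$ vanishes at no more than $k$ of the places $P_i$.

**Fact B (Symmetrization and Contraction [18]).** Let $q_1,\dots,q_m$ be i.i.d. elements of a finite set, let $\epsilon_i$ be independent uniform signs, and let $\mathcal H$ be a bounded class of real functions. Then
$$\mathbb E\sup_{h\in\mathcal H}\Big(\frac1m\sum_i|h(q_i)|-\mathbb E|h|\Big)\le\frac2m\,\mathbb E\sup_{h\in\mathcal H}\sum_i\epsilon_ih(q_i).$$

**Orthogonal Vectors (OV) Hypothesis.** For every $\gamma>0$ there is a $C$ such that no randomized $O(n^{2-\gamma})$-time algorithm decides whether two lists of $n$ vectors in $\{0,1\}^{C\log n}$ contain an orthogonal pair. This follows from the randomized Strong Exponential Time Hypothesis [19].

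## 4. Proposed Index

We first solve a problem for unit vectors. Fix a threshold $\alpha$ and constants $\theta,\delta\in(0,1)$. Given that $Sim(Q,V^\star)\ge\alpha$ for some database set $V^\star$, we find a set $V$ with $Sim(Q,V)\ge\alpha-4\theta$. List the query as $q_1,\dots,q_m$ in lexicographic order, repeating a vector if necessary.

We use only one property of $Sim$:

$(\ast)$ If no inner product increases by more than $x$, then $Sim$ increases by at most $x$.

### 4.1 Overview of the Algorithm

Each node has a collection $\mathcal P\subseteq\mathbf D$ and an estimate $U=(u_1,\dots,u_m)$ of the query. At the root, $\mathcal P=\mathbf D$ and every $u_i=0$. Each edge either improves the estimate or shrinks the collection. Set
$$h=\lfloor m/\theta^2\rfloor+\lfloor\log_2n\rfloor+1,\qquad H=\lceil8\ln(30h)\rceil,\qquad \lambda=(2mH)^{-1/\delta},$$
$$\tau=\frac{\lambda}{8m},\qquad t=\frac{1+\sqrt{2\ln(1/\tau)}}{\theta},\qquad K=\big\lceil3e^{(t+1)^2/2}\big\rceil .$$

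**Algorithm 1: Build$(\mathcal P,U)$.** Each node uses fresh randomness.

1. Store a sample $W$ of $\lceil H/\tau\rceil$ independent uniform members of $\mathcal P$. Let $\mathcal P^+=\{V\in\mathcal P: Sim(U,V)\ge\alpha-3\theta\}$. If $W$ meets $\mathcal P^+$, make a common member the candidate.
2. *Correction children.* Skip this step if the path from the root already has $\lfloor m/\theta^2\rfloor$ correction edges. Otherwise, for each $i$, each vector $v$ of a set in $W$, and each sign, build a child with the same $\mathcal P$ and with $u_i$ replaced by $u_i\pm\theta v$.
3. *Pruning children.* Draw $H$ groups of $K$ standard Gaussian vectors. For each such vector $g$, let
$$\mathcal P_g=\{V\in\mathcal P:\langle g,v\rangle\ge2\theta t\text{ for some }v\in V\}.$$
For each of $\mathcal P^+$ and the $\mathcal P_g$ that is nonempty and has at most $\lambda|\mathcal P|$ members, build a child on that collection with the same $U$.

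At a visited node, let $y_i=q_i-u_i$. Call $V$ *mispredicted* if $|\langle y_i,v\rangle|>\theta$ for some $i$ and some $v\in V$.

**Algorithm 2: Search at a node.**

1. If a set in $W$ is mispredicted, take one offending pair $(i,v)$. Visit only its correction child, with the sign of $\langle y_i,v\rangle$.
2. Otherwise, if the node has a candidate, output it.
3. Otherwise, visit the child on $\mathcal P^+$. Also, for each $y_i\ne0$ and each group, find the first $g$ with
$$t\|y_i\|\le\big\langle g,\,y_i/\|y_i\|\big\rangle\le t\|y_i\|+1,\tag{1}$$
and visit the child on $\mathcal P_g$. Missing children are skipped.

### 4.2 Theoretical Analysis of Algorithm Correctness

**Lemma 1.** At every visited node, $\|y_i\|\le1$ for all $i$. Every correction child requested by the search exists.

*Proof.* A correction changes $\|y_i\|^2$ by $\theta^2-2\theta|\langle y_i,v\rangle|<-\theta^2$. Pruning leaves $y_i$ unchanged. Initially $\|y_i\|=1$, so at most $\lfloor m/\theta^2\rfloor$ corrections are requested along a path. ∎

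**Lemma 2.** Suppose that at most $\tau|\mathcal P|$ sets of $\mathcal P$ are mispredicted, and that $\langle y_i,v^\star\rangle>3\theta$ for some $v^\star\in V^\star\in\mathcal P$. With probability at least $1/8$, a given group contains a vector satisfying (1), and the first such vector $g$ has $V^\star\in\mathcal P_g$ and $|\mathcal P_g|\le\lambda|\mathcal P|$.

*Proof.* By Lemma 1, a Gaussian vector satisfies (1) with probability at least $e^{-(t+1)^2/2}/\sqrt{2\pi}\ge1/K$. So the group contains one with probability at least $1/2$. The first one is a Gaussian vector conditioned on (1). For every unit vector $v$ it satisfies
$$\langle g,v\rangle=t\langle y_i,v\rangle+\xi_v+Z_v,$$
where $|\xi_v|\le1$ and $Z_v$ is a centered Gaussian of variance at most 1.

Since $\theta t\ge1$, we have $V^\star\in\mathcal P_g$ whenever $Z_{v^\star}\ge0$, which has probability at least $1/2$. A vector $v$ of a correctly predicted set passes the threshold only if $Z_v\ge\theta t-1$, which has probability at most $\tau$. Hence $\mathbb E|\mathcal P_g|\le(1+m)\tau|\mathcal P|\le\lambda|\mathcal P|/4$. By Markov's inequality, both conclusions hold with conditional probability at least $1/2-1/4$. ∎

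**Lemma 3.** Every output $V$ has $Sim(Q,V)\ge\alpha-4\theta$. If some $V^\star\in\mathbf D$ has $Sim(Q,V^\star)\ge\alpha$, there is an output with probability at least $0.9$.

*Proof.* An output lies in $\mathcal P^+$ and is not mispredicted, so $(\ast)$ gives the first claim.

Consider a visited node with $V^\star\in\mathcal P$, and condition on the randomness of its ancestors. The sample $W$ misses a fixed collection of more than $\tau|\mathcal P|$ sets with probability at most $e^{-H}$. Apply this to the mispredicted sets and to $\mathcal P^+$. Except with probability $2e^{-H}$, step 3 is reached only if both collections have at most $\tau|\mathcal P|$ members.

In that case, if $V^\star\in\mathcal P^+$, the child on $\mathcal P^+$ exists and is visited. If $V^\star\notin\mathcal P^+$, then $(\ast)$ gives $i$ and $v^\star\in V^\star$ with $\langle y_i,v^\star\rangle>3\theta$. By Lemma 2, a child containing $V^\star$ is then visited, except with probability $e^{-H/8}$.

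Thus, except with probability $3e^{-H/8}$, the node produces an output or the search visits a child containing $V^\star$. A path has at most $h$ nodes, and $3he^{-H/8}\le0.1$. ∎

**Theorem 4.** Fix $c>1$ and $\delta\in(0,1)$. There is an index for $c$-approximate vector set search with space and preprocessing time $d\,(nm^m)^{O(1)}$ and query time $(d+n^\delta)(m\log n)^{O(1)}$. For inputs with $O(\log n)$-bit coordinates, it is a search tree with
$$s=(nm^m)^{O(1)},\qquad T=O\big(n^\delta(m+\log n)\big),\qquad w=d\,(m\log n)^{O(1)}.$$

*Proof.* **Reduction to unit vectors.** Let $\theta=(e^{-1/2}-e^{-c^2/2})/6$ and $\alpha=e^{-1/2}-\theta$. We use random Fourier features [24]. Draw standard Gaussian vectors $g_1,\dots,g_{d'}$ and map $x$ to the unit vector
$$d'^{-1/2}\big(\cos(\langle g_l,x\rangle/r),\ \sin(\langle g_l,x\rangle/r)\big)_{l\le d'} .$$
The inner product of the images of $x$ and $x'$ is an average of independent variables in $[-1,1]$ with mean $e^{-\|x-x'\|^2/2r^2}$. Take $d'=O(\theta^{-2}\log(nm))$. By Hoeffding's inequality, with probability $0.9$ all query–data inner products are within $\theta$ of their means.

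The similarity of the images of $Q$ and $V$ is then within $\theta$ of $e^{-Haus(Q,V)^2/2r^2}$. So a set within distance $r$ has similarity at least $\alpha$, and a set with similarity at least $\alpha-4\theta$ is within distance $cr$. Lemma 3 gives success probability at least $0.8$.

**Size.** A node has at most $X_1=2m^2\lceil H/\tau\rceil=(m\log n)^{O(1)}$ correction children. Since $1/\tau\le\lambda^{-2}$, it has at most $X_2=1+HK=\lambda^{-O(1/\theta^2)}$ pruning children. A path has at most $h_1=m/\theta^2$ correction edges and at most $h_2=\ln n/\ln(1/\lambda)$ pruning edges. Summing over their interleavings, the number of nodes is at most
$$4(2X_1)^{h_1}(2X_2)^{h_2}=(m\log n)^{O(m)}\,n^{O(1)} .$$
This is $(nm^m)^{O(1)}$ because $(\ln n)^m\le m!\,n$. Each node is built in polynomial time.

**Query time.** The search follows either one correction edge or at most $1+mH\le\lambda^{-\delta}$ pruning edges. The visited subtree therefore has at most $\lambda^{-\delta h_2}=n^\delta$ leaves and at most $hn^\delta$ nodes. Each takes time $(m\log n)^{O(1)}$.

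**Width.** All Gaussian vectors belong to the seed. A label records $W$, the candidate, and which children exist. The estimate $U$ is determined by the transcript and the seed. ∎

### 4.3 Performance Discussion

The estimate $U$ is kept when the collection shrinks, so a whole path has only $O(m)$ corrections. Each correction names a member of a small sample, which takes $O(\log m+\log\log n)$ bits rather than $\log n$. Errors too rare to appear in the sample are handled by the filters. The next section shows that the resulting factor $m^{O(m)}$ is necessary.

## 5. A Matching Lower Bound

Fix $\delta\in(0,1)$ and let $b=10^{-5}$. Throughout this section, $n$ is sufficiently large and
$$m\le\frac{\ln n}{\ln\ln\ln n},\qquad n\le s\le m^{b\delta m}.\tag{2}$$
In particular, $m\to\infty$ as $n\to\infty$.

### 5.1 Instance Construction

A subset $S$ of an abelian group is a *Sidon set* if each nonzero element is a difference of two members of $S$ in at most one way. We need a polynomially large Sidon set whose membership is detected by a constant Euclidean gap.

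**Lemma 5.** There are an abelian group $\Gamma$ of order $N\le m^3$, a Sidon set $S\subset\Gamma$ of size $\Delta\ge m^{1/44}$, and maps $\psi,\phi$ from $\Gamma$ to unit vectors with the following properties.

1. $\langle\psi(q),\phi(v)\rangle=1/7$ if $v-q\in S$, and $\langle\psi(q),\phi(v)\rangle\le1/14$ otherwise.
2. The number $p=m\Delta/N$ satisfies $n^{-4/m}/8\le p\le n^{-4/m}/4$ and $p\ge\Delta^{-1/4}$.

*Proof.* Take the largest $e=7^j$ with $49^{3e+1}\le m$. In Fact A, let $X=L(\lfloor3e/2\rfloor)$ and $Y=L(3e)$. Then $7^e\le|X|\le|Y|\le m$. Maximality gives $m<49^{21e+1}\le7^{44e}$. Define
$$M=\lceil4mn^{4/m}/|Y|\rceil,\qquad\Gamma=X\times Y\times\mathbb Z_M,\qquad S=\{(x,x^2,0):x\in X\}.$$
For $x\ne x'$, the pair $(x-x',x^2-x'^2)$ determines $x+x'$. The characteristic is odd, so it determines $x$ and $x'$. Thus $S$ is a Sidon set of size $\Delta=|X|\ge m^{1/44}$.

We have $4mn^{4/m}\le N/\Delta\le8mn^{4/m}$, and (2) gives $n^{4/m}\le m^{4b}$. Property 2 and the bound on $N$ follow.

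Take an orthonormal basis $\mathbf b(z,i,a,a')$ indexed by $z\in\mathbb Z_M$, $1\le i\le6e$ and $a,a'\in\mathbb F_{49}$. Put
$$\phi(x,y,z)=\frac1{\sqrt{6e}}\sum_i\mathbf b\big(z,i,x(P_i),y(P_i)\big),$$
$$\psi(x,y,z)=\frac1{7\sqrt{6e}}\sum_i\sum_{a\in\mathbb F_{49}}\mathbf b\big(z,i,x(P_i)+a,\,y(P_i)+a^2\big).$$
Both are unit vectors. Write $v-q=(x,y,z)$. If $z\ne0$, the inner product is 0. If $z=0$, it is $1/7$ times the fraction of the places $P_i$ at which $y-x^2$ vanishes. This function lies in $L(3e)$, so it is either zero or vanishes at no more than half of them. ∎

Call $(q,v)$ an *edge* if $v-q\in S$. Edges have squared distance $12/7$, and all other pairs have squared distance at least $13/7$. The ratio of distances is $\sqrt{13/12}>1.0408$. There are at most $2m^3$ vectors. By the Johnson–Lindenstrauss lemma and rounding, we may place them in dimension $O(\log m)$, with $O(\log m)$-bit coordinates, so that for some $r$ edges have length at most $r$ and non-edges have length greater than $1.04r$.

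Let $\mu$ be the uniform distribution on $\Gamma^m$, and let $\nu$ be the uniform distribution on edges. A *planted pair* $(Q,V)$ consists of $m$ independent edges $(q_i,v_i)\sim\nu$. Each of $Q$ and $V$ has law $\mu$. They stand for the vector sets $\{\psi(q_i)\}$ and $\{\phi(v_i)\}$, which are within Hausdorff distance $r$.

### 5.2 Theoretical Analysis of Unordered Sets

We show that no pair of permutation-invariant tests finds much correlation in a planted pair. A single edge does have such tests, namely locality-sensitive hashes. We therefore first exclude the rare queries whose vectors crowd together.

Norms of functions on $\Gamma$ are taken under the uniform probability measure. Let $Ag(q)=\mathbb E_{a\in S}\,g(q+a)$. Each character $\chi$ is an eigenfunction of $A$, with eigenvalue $\lambda_\chi=\mathbb E_{a\in S}\chi(a)$. Set $B=\Delta^{1/10}$ and $\Lambda=\lceil\ln N\rceil$. Let $\mathcal X=\{\chi:|\lambda_\chi|\ge1/B\}$, and let $\mathcal H$ consist of the real functions in the span of $\mathcal X$ with $\|h\|_2\le\sqrt B$.

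**Definition 4 (Balanced Query).** A tuple $Q\in\Gamma^m$ is *balanced* if

- (B1) $\frac1m\sum_i|h(q_i)|\le\mathbb E|h|+1$ for every $h\in\mathcal H$, and
- (B2) for every $v\in\Gamma$, at most $\Lambda$ indices $i$ have $v-q_i\in S$.

**Lemma 6.** A tuple $Q\sim\mu$ is balanced with probability $1-o(1)$.

*Proof.* The equation $a_1-a_2=a_3-a_4$ has at most $2\Delta^2$ solutions in the Sidon set $S$. Hence $\sum_\chi|\lambda_\chi|^4\le2N/\Delta^2$, and
$$|\mathcal X|\le\frac{2NB^4}{\Delta^2}=\frac{2mB^4}{p\Delta}.$$
By Fact B and Cauchy–Schwarz, the expectation of $\sup_{h\in\mathcal H}\big(\frac1m\sum_i|h(q_i)|-\mathbb E|h|\big)$ is at most
$$\frac{2\sqrt B}{m}\,\mathbb E\Big(\sum_{\chi\in\mathcal X}\Big|\sum_i\epsilon_i\chi(q_i)\Big|^2\Big)^{1/2}\le2\sqrt{\frac{B|\mathcal X|}{m}}\le3\Delta^{-1/8}.$$
The supremum is nonnegative, so Markov's inequality gives (B1).

For a fixed $v$, the count in (B2) is binomial with mean $p\le1$. So (B2) fails with probability at most $N/\Lambda!=o(1)$. ∎

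Write $\mathrm{KL}$ for relative entropy, and $\mathrm{KL}(\rho)$ when the reference measure is uniform. Define
$$\varepsilon=\frac{2\ln(\Lambda/p)}{\ln B}.$$

**Lemma 7.** Let $\omega$ be a distribution on edges, with marginals $\omega_1$ and $\omega_2$, and let $\kappa\ge1$. Suppose that $\omega_1$ is pointwise at most $\kappa$ times a mixture of empirical distributions of balanced tuples. Then
$$\mathrm{KL}(\omega_1)+\mathrm{KL}(\omega_2)\le(1+\varepsilon)\,\mathrm{KL}(\omega\|\nu)+\varepsilon+\ln(5\kappa).$$

*Proof.* Let $f=N\omega_1$ and $g=N\omega_2$. Call an edge $(q,v)$ *light* if $f(q)\le B$ and $g(v)\le B$, and *heavy* otherwise.

**Light edges.** Let $f'=f\,1_{f\le B}$ and $g'=g\,1_{g\le B}$. Both have mean at most 1 and $L_2$ norm at most $\sqrt B$. Let $h$ be the orthogonal projection of $Ag'$ onto the span of $\mathcal X$. It is real because $\mathcal X$ is closed under conjugation, so $h\in\mathcal H$. Also $\|Ag'-h\|_2\le\|g'\|_2/B\le B^{-1/2}$, and hence $\mathbb E|h|\le2$. By (B1),
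$$\frac N\Delta\sum_{\text{light}}\omega_1(q)\omega_2(v)=\mathbb E[f'\cdot Ag']\le\mathbb E[f|h|]+\|f'\|_2\|Ag'-h\|_2\le3\kappa+1.\tag{3}$$

**Heavy edges.** By (B2), $\omega_1(v-S)\le\kappa\Lambda/m$ for every $v$. Therefore
$$\frac N\Delta\sum_{\text{heavy}}\omega_1(q)\omega_2(v)\le\frac{\kappa\Lambda}{p}.\tag{4}$$
Let $\beta$ be the $\omega$-probability of a heavy edge. Since $x\ln x\ge-1$, we have $\omega_1(f>B)\ln B\le\mathrm{KL}(\omega_1)+1$, and likewise for $\omega_2$. Both marginal divergences are at most $\mathrm{KL}(\omega\|\nu)$. Thus
$$\beta\ln(\Lambda/p)\le\varepsilon\big(\mathrm{KL}(\omega\|\nu)+1\big).\tag{5}$$

**Combining the bounds.** Let $u=1$ on light edges and $u=p/\Lambda$ on heavy edges. There are $N\Delta$ edges, so
$$\mathrm{KL}(\omega_1)+\mathrm{KL}(\omega_2)-\mathrm{KL}(\omega\|\nu)-\beta\ln\frac\Lambda p=\mathbb E_\omega\ln\Big(u(q,v)\,\frac N\Delta\,\frac{\omega_1(q)\omega_2(v)}{\omega(q,v)}\Big).$$
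By Jensen's inequality, (3) and (4), the right side is at most $\ln(4\kappa+1)\le\ln(5\kappa)$. Now apply (5). ∎

**Lemma 8 (Hypercontractivity for Unordered Sets).** Let $R,F\subseteq\Gamma^m$ be invariant under permutations of the coordinates. For a planted pair,
$$\Pr[Q\in R,\ V\in F,\ Q\text{ balanced}]\le\exp(3m)\,\big(\mu(R)\mu(F)\big)^{1-\varepsilon}.$$

*Proof.* Assume that the event has positive probability $\exp(-L)$. Let $\pi$ be $\nu^m$ conditioned on it, and let $\pi_Q,\pi_V$ be the resulting laws of $Q$ and $V$. Let $\omega^{(i)}$ be the law under $\pi$ of the $i$-th edge given the first $i-1$ edges. By the chain rule,
$$\sum_i\mathbb E\,\mathrm{KL}(\omega^{(i)}\|\nu)=\mathrm{KL}(\pi\|\nu^m)=L .$$
The law $\pi_Q$ is supported on $R$, and conditioning reduces entropy. Hence
$$\ln\frac1{\mu(R)}\le\mathrm{KL}(\pi_Q)\le\sum_i\mathbb E\,\mathrm{KL}(\omega_1^{(i)}).$$
The same holds for $F$, $\pi_V$ and $\omega_2^{(i)}$.

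The edges are exchangeable under $\pi$. So, given the first $i-1$ edges, $q_i$ has the same law as a uniformly chosen one of $q_i,\dots,q_m$. The tuple $Q$ is always balanced under $\pi$. Thus Lemma 7 applies to $\omega^{(i)}$ with $\kappa_i=m/(m-i+1)$. Since $\sum_i\ln(5\kappa_i)=m\ln5+\ln(m^m/m!)\le3m$, summing gives
$$\ln\frac1{\mu(R)\mu(F)}\le(1+\varepsilon)L+(3+\varepsilon)m .$$
Divide by $1+\varepsilon$ and use $1/(1+\varepsilon)\ge1-\varepsilon$. ∎

### 5.3 Lower Bound for Search Trees

**Theorem 9.** Fix $\delta\in(0,1)$, and let $n$ be sufficiently large. Let $m\le\ln n/\ln\ln\ln n$ and $n\le s\le m^{b\delta m}$, where $b=10^{-5}$. Every search tree of size $s$ for $1.04$-approximate vector set search satisfies
$$T\cdot w\ge n^{1-\delta}.$$
This holds already in dimension $O(\log m)$.

*Proof.* **The input.** Draw $V_1,\dots,V_n\sim\mu$ independently. Choose $J$ uniformly from $\{1,\dots,n\}$, and generate $Q$ so that $(Q,V_J)$ is a planted pair. For $j\ne J$, the set $V_j$ is within distance $1.04r$ of $Q$ only if all its entries lie in $Q+S$. This has probability at most $p^m\le n^{-4}$. So with probability $1-o(1)$, the only valid answer is $V_J$.

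**Exceptional sets.** Let $G=\exp(3m)(s^2n)^\varepsilon$. By (2) and Lemma 5,
$$\ln\frac\Lambda p\le\ln(32\ln m)+\frac{4\ln n}m\le\frac{6\ln n}m,\qquad\text{so}\qquad\varepsilon\le\frac{5280\ln n}{m\ln m}<1 .$$
Hence $(s^2n)^\varepsilon\le s^{3\varepsilon}\le n^{\delta/4}$, and $G\le n^{\delta/2}$.

For a permutation-invariant $R\subseteq\Gamma^m$, define
$$E(R)=\Big\{V:\ \Pr[Q\in R,\ Q\text{ balanced}\mid V]>G\max\big(\mu(R),1/s\big)\Big\},$$
where $(Q,V)$ is a planted pair. This set is permutation-invariant. We have $\mu(E(R))<1/(sn)$, since otherwise Lemma 8 would fail for $F=E(R)$.

**What a node knows.** Fix the seed. For a string $\zeta$ of at most $w$ bits and a number $l\le s$, let $R_{\zeta,l}$ be the set of queries that the routing rule sends along the path with transcript $\zeta$ and then to child $l$. It is empty if $\zeta$ is not a well-formed transcript. This set is permutation-invariant and does not depend on the database.

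Let $E_\zeta=\bigcup_lE(R_{\zeta,l})$, so that $\mu(E_\zeta)\le1/n$. The probability that some $E_\zeta$ contains $V_j$ for $w+5$ or more indices $j$ is at most $2^{w+1}/(w+5)!\le1/60$. Call the database *typical* if this does not happen.

Say that a node with transcript $\zeta$ *knows* $j$ if $V_j\in E_\zeta$ or if its candidate is the $j$-th database set. For a typical database, every node knows at most $w+5$ indices.

**Reaching the answer.** If the tree returns the $J$-th set, some visited node knows $J$. Take such a node $x$ of least depth. Either $x$ is the root, or its parent does not know $J$. In the second case $V_J\notin E(R_x)$, where $R_x$ is the set of queries that visit $x$.

Fix a typical database. Sum over the nodes $x$ and the indices they know. The probability that $Q$ is balanced and the $J$-th set is returned is at most
$$\frac{w+5}{n}\Big(1+G\sum_x\max\big(\mu(R_x),1/s\big)\Big).$$
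The sum $\sum_x\mu(R_x)$ is the average number of nodes visited by a query drawn from $\mu$ independently of the database. Its expectation over the seed and the database is at most $T$. With Lemma 6 we obtain
$$\frac23\le o(1)+\frac1{60}+\frac{(w+5)\big(1+G(T+1)\big)}n .$$
Therefore $Tw=\Omega(n^{1-\delta/2})$, which exceeds $n^{1-\delta}$ for large $n$. ∎

**Corollary 10 (The Threshold).** Fix $c\in(1,1.04]$. Consider $c$-approximate vector set search with $O(\log n)$-bit coordinates in dimension $d$, where $\log n\le d\le n^{o(1)}$.

1. If $m=O(\log n/\log\log n)$, then for every $\delta>0$ there is a search tree of polynomial size with $Tw\le n^{\delta+o(1)}$.
2. If $m=\omega(\log n/\log\log n)$, then every search tree of polynomial size has $Tw\ge n^{1-o(1)}$.

*Proof.* In the first case $m^m=n^{O(1)}$, and Theorem 4 applies. In the second, use sets of size $m'=\min(m,\lfloor\ln n/\ln\ln\ln n\rfloor)$. For every fixed $\delta$ we have $m'^{\,b\delta m'}=n^{\omega(1)}$, and Theorem 9 applies. ∎

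### 5.4 Discussion on Metric Extensibility

For multisets of $m$ unit vectors, let $MaxSim(Q,V)=\frac1m\sum_i\max_{v\in V}\langle q_i,v\rangle$. Given that some database set scores at least $\alpha$, the task is to find one that scores at least $\alpha-\eta$. For every fixed $\eta\in(0,1/28)$, this task has the same threshold in polylogarithmic dimension.

For the upper bound, $MaxSim$ satisfies $(\ast)$, so Section 4 applies with $\theta=\eta/4$ and without Fourier features.

For the lower bound, use the unit vectors of Lemma 5 before dimension reduction. The planted set scores $1/7$. For any other set, the probability that at least half of the $q_i$ have an edge to it is at most $2^mp^{m/2}\le n^{-2}$. So with probability $1-o(1)$ every other set scores at most $3/28=1/7-1/28$. The rest of the proof of Theorem 9 is unchanged.

## 6. Hardness for Arbitrary Data Structures

We now remove the restriction to search trees, at the price of a hypothesis and a somewhat larger set size.

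**Lemma 11.** For large $\ell$, there are maps $x\mapsto V(x)$ and $y\mapsto Q(y)$ from $\{0,1\}^\ell$ to sets of binary vectors, computable in time $\ell^{O(1)}$ from shared randomness, with the following properties.

1. $Haus(Q(y),V(x))\le1$ if $x$ and $y$ are orthogonal, and $Haus(Q(y),V(x))\ge\sqrt3$ otherwise.
2. $|V(x)|$ and $\mathbb E|Q(y)|$ are $O(\ell/\log\log\ell)$.

*Proof.* Let $k=\lfloor(\log_2\ell)^{1/3}\rfloor$, $a=\lceil2^k\ln k\rceil$ and $\beta=\lfloor\frac12\log_2k\rfloor$. Split the coordinates into blocks of $\beta$ bits, padding with zeros. An *item* is a block together with a $\beta$-bit pattern, so there are $I=\lceil\ell/\beta\rceil2^\beta$ items. The vector $x$ selects one item per block. The vector $y$ *allows* an item if the pattern is orthogonal to $y$ on that block, and *forbids* it otherwise.

Let $M=2\lceil I/(ka^k)\rceil$. Since $ka^k=2^{O(k^2)}\le I$, we have $Ma^k\le4I/k$.

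**Points and lines.** A *point* is a copy number in $\mathbb Z_M$ followed by a word with positions $0,\dots,k$ over the alphabet $[a]\cup\{\bot\}$. A *line* has the same form, except that one position holds a star. Encode the copy number and each symbol by standard basis vectors, encode the star by zero, and concatenate. A point lies *on* a line if they agree everywhere except at the star. In that case their distance is 1, and otherwise it is at least $\sqrt3$.

*Helper lines* are all lines with the star at position 0. A *template* is a word with a star at one of the positions $1,\dots,k$ and symbols from $[a]$ elsewhere. There are $ka^k$ templates.

**The data set.** A *slot* is a pair $(\sigma,z)$ with $\sigma$ a template and $z\in\mathbb Z_M$. Place the items in distinct slots, at most $M/2$ per template. Choose independent uniform shifts $u_\sigma\in\mathbb Z_M$. The line of slot $(\sigma,z)$ is the word $\sigma$ in copy $z+u_\sigma$. Let $V(x)$ consist of all helper lines and the lines of the items selected by $x$.

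**The query set.** For each template, *block* exactly $M/2$ slots, including all those with forbidden items and none with allowed items. There are enough empty slots to do so. Make this choice without looking at the shifts. A point with all symbols in $[a]$ is *safe* if it lies on no line of a blocked slot. Let $Q(y)$ consist of:

- all safe points;
- for each helper line, the point obtained by replacing its star with $\bot$;
- for each allowed item whose line has no safe point, the point obtained by replacing its star with $\bot$.

Every point of $Q(y)$ lies on a helper line. Every helper line, and the line of every allowed item, contains a point of $Q(y)$. The line of a forbidden item contains no safe point. A point of either other kind has $\bot$ at position 0 or lies on only one slot line, that of its allowed item. So the line of a forbidden item contains no point of $Q(y)$. This proves property 1.

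**Sizes.** There are $M(a+1)^k=O(I/k)$ helper lines. Within a fixed copy, the lines of different templates are blocked independently with probability $1/2$. So the expected number of safe points is $Ma^{k+1}2^{-k}=O(I\ln k/k)$.

Fix an allowed item and condition on the shift of its template. Its line has $a$ points with all symbols in $[a]$. Each lies on $k-1$ further slot lines, and all of these have distinct templates. The line therefore has no safe point with probability $(1-2^{1-k})^a\le k^{-2}$.

Both sizes are thus $O(\ell/\beta+I\ln k/k)$. Since $2^\beta\le\sqrt k$, this is $O(\ell/\beta)=O(\ell/\log\log\ell)$. ∎

**Theorem 12.** Assume the OV hypothesis. Let $1<c<\sqrt3$, $\delta\in(0,1)$ and $m(n)=\omega(\log n/\log\log\log n)$. No data structure for $c$-approximate vector set search has preprocessing time $(nd)^{O(1)}$ and query time $n^{1-\delta}d^{O(1)}$.

*Proof.* Suppose that one exists, with preprocessing time $O((nd)^a)$ for a constant $a\ge1$. Take an OV instance with lists of length $n'$ in dimension $\ell=C\log n'$, and encode it by Lemma 11. Split the data sets into groups of $n=\lceil n'^{1/(2a)}\rceil$ and index each group. For every fixed $C$, we have $\ell/\log\log\ell=o(m(n))$, and the dimension is polylogarithmic.

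Query every group with every $Q(y)$ of size at most $m(n)$, and check each returned pair for orthogonality. By Markov's inequality, the query of a given orthogonal pair is skipped with probability $o(1)$. So an orthogonal pair, if there is one, is found with probability $2/3-o(1)$, which repetition amplifies.

Up to polylogarithmic factors, the total time is $n'^{3/2}+n'^{2-\delta/(2a)}$. The exponent is below 2 and does not depend on $C$, which contradicts the hypothesis. ∎

## 7. Conclusions

For approximation factors up to $1.04$, search trees of polynomial size and small width can avoid a nearly linear scan for sets of $O(\log n/\log\log n)$ vectors, and cannot for asymptotically larger sets. The obstruction is the unknown correspondence between two sets. It appears even in dimension $O(\log\log n)$, where single-vector search is easy.

Two gaps remain. We do not know the exact threshold for $c>1.04$. For arbitrary data structures and $c<\sqrt3$, our results place it between $\log n/\log\log n$ and, under the OV hypothesis, $\log n/\log\log\log n$.

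## References

[1] Y. Li, S. Wang, Z. Chen, S. Chen, Z. Peng. Approximate vector set search inspired by fly olfactory neural system. arXiv:2412.03301.

[2] P. Indyk, R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC 1998.

[3] E. Kushilevitz, R. Ostrovsky, Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM J. Comput., 2000.

[4] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time–space trade-offs for approximate near neighbors. SODA 2017.

[5] R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS 2010.

[6] A. Andoni, I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. SoCG 2016.

[7] M. Farach-Colton, P. Indyk. Approximate nearest neighbor algorithms for Hausdorff metrics via embeddings. FOCS 1999.

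[8] P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. J. Comput. Syst. Sci., 2001.

[9] P. Indyk. Approximate nearest neighbor algorithms for Fréchet distance via product metrics. SoCG 2002.

[10] A. Andoni, D. Croitoru, M. Pătraşcu. Hardness of nearest neighbor under L-infinity. FOCS 2008.

[11] I. Emiris, I. Psarros. Products of Euclidean metrics and applications to proximity questions among curves. arXiv:1712.06471.

[12] J. Engels, B. Coleman, V. Lakshman, A. Shrivastava. DESSERT: an efficient algorithm for vector set search with vector set queries. NeurIPS 2023.

[13] L. Dhulipala, M. Hadian, R. Jayaram, J. Lee, V. Mirrokni. MUVERA: multi-vector retrieval via fixed dimensional encodings. NeurIPS 2024.

[14] R. Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475.

[15] R. Jayaram, H. Lin, V. Mirrokni, D. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393.

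[16] A. Rubinstein. Hardness of approximate nearest neighbor search. STOC 2018.

[17] A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. J. Number Theory, 1996.

[18] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[19] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci., 2005.

[20] R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. Ann. Probab., 1976.

[21] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

[22] A. Andoni, S. Jiang, O. Weinstein. A framework for building data structures from communication protocols. STOC 2025.

[23] D. Eisenstat, D. Angluin. The VC dimension of $k$-fold union. Inf. Process. Lett., 2007.

[24] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.
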